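# Persistence Diagrams of Long Time-delay Embeddings Control the Distance to Periodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological periodicity tests rest on the fact that a periodic signal traces a loop in its time-delay embedding. Their interpretation needs a converse, which has so far been obtained by assuming that the signal lies in one of two separated classes. We prove a converse for all almost periodic signals, in the limit of long windows and with rational coefficients. The root mean square distance to the periodic signals is at most the height reached by a chain of overlapping Čech bars of dimensions $2,4,6,\dots$. The same holds for quasi-periodic signals with $d$ frequencies and dimensions $d+1,d+3,\dots$. The bound is attained, and it holds for Vietoris–Rips bars up to a factor $\sqrt2$. For a finite sum of sinusoids with generic amplitudes, the Čech diagrams determine these distances exactly. In the sampling model given by long windows and a long record, subsampling then yields a finite-sample upper confidence bound for the distance. It needs no target period, smoothness or reach, allows a weakly mixing component, and tends to zero for $C^{1,1}$ periodic signals.

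**Keywords and phrases** Time-delay Embedding, Persistence Diagram, Quasi-periodicity, Torus Action, Subsampling

## 1 Introduction

A common way to look for periodicity is to slide a window along a time series and compute the persistent homology of the resulting point cloud. Perea and Harer [15] gave lower bounds for the persistence of the loop traced by a periodic signal. Gakhar and Perea [11] did the same for the torus traced by a quasi-periodic signal. Park, An, Kim and Kim [14] added statistical inference, using the subsampling confidence bound of Fasy et al. [10].

These results pass from the signal to the diagram, while a test has to pass from the diagram to the signal. In [14] this step rests on an assumption: the signal is either periodic, or its phase curve $(f,f')$ stays quantitatively away from its own past. The assumption excludes $\cos t+\cos\sqrt2\,t$ on long intervals, although this signal has prominent loops. The authors ask for a theory that weakens the assumption, covers quasi-periodic and almost periodic signals, and needs no target period.

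**Our contribution** Let $\delta_d(f)$ be the root mean square distance from $f$ to the quasi-periodic signals with $d$ frequencies, so that $\delta_1(f)$ is the distance to the periodic signals. We work with the long-window limit of the embedding and with rational homology.

First, every departure from periodicity of an almost periodic signal appears in its diagrams. If $\ell_j(f)$ is the length of the longest $j$-dimensional Čech bar, then

$$\delta_1(f)\le \ell_2(f)+\ell_4(f)+\ell_6(f)+\cdots .$$

Theorem 3 proves a sharper form for every $d$, which counts only bars that join into a chain starting at scale zero.

Second, for finite sums of sinusoids with generic amplitudes, Theorem 6 gives a formula for $\delta_d(f)$ in terms of the births and deaths alone.

Third, Theorems 7 and 8 give a periodicity test without a separation assumption or a target period, in the sampling model of Section 3.

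The first bound cannot be replaced by the usual rule of finding one significant loop and nothing else. Proposition 9 exhibits signals at distance $1$ from all periodic signals whose diagrams, in every dimension, are arbitrarily close to those of a sinusoid.

The main tool is the action of time translation on the filtration. Our proof is a filtered version of the classical arguments showing that an almost free torus action forces homology [3, 9]. The model example is the circle, whose Vietoris–Rips complexes run through the odd spheres [1] and whose persistent equivariant cohomology is computed in [2]. Our statements involve only ordinary persistence diagrams, so the action need not be known.

## 2 Preliminaries

### 2.1 Time-delay Embedding

For $h:\mathbb R\to\mathbb R$, put $\|h\|^2=\limsup_{L\to\infty}L^{-1}\int_0^L h^2$. A signal is *almost periodic* if it is a limit of trigonometric polynomials in this seminorm. It then has a Fourier series

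$$f\sim a_0+\sqrt2\sum_{j\ge1}a_j\cos(\lambda_jt+\varphi_j),$$

with $a_j>0$ for $j\ge 1$ and distinct frequencies $\lambda_j>0$. We call the terms of the sum *lines* and write $a=(a_j)_{j\ge1}\in\ell^2$. For a set $J$ of lines, $f_J$ keeps the constant term and the lines in $J$. The *rank* of $J$ is the dimension over $\mathbb Q$ of the span of its frequencies.

By Parseval's identity,

$$\|f(s+\cdot)-f(t+\cdot)\|=|x(s)-x(t)|,\qquad x(t)=(a_je^{i\lambda_jt})_{j\ge1}. \tag{1}$$

So the limit of the normalized sliding window embedding, as the window grows, is the compact set

$$X_f=\overline{x(\mathbb R)}=Ga\subset\ell^2,\qquad G=\overline{\{(e^{i\lambda_jt})_j:t\in\mathbb R\}}.$$

The group $G$ acts by coordinatewise multiplication. If there are finitely many lines, $G$ is a torus whose dimension is their rank. A family of coordinate characters of $G$ is linearly independent exactly when the corresponding frequencies are.

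Write $SW_{m,\tau}f(t)=(f(t),\dots,f(t+m\tau))$. For uniformly almost periodic $f$ and all $\tau$ outside a countable set, the distances between the vectors $(m+1)^{-1/2}SW_{m,\tau}f(t)$ converge uniformly to (1). For periodic $f$, (1) is also the limit used in [14, 15], where the window is one period and the dimension tends to infinity.

### 2.2 Persistence Diagrams and Stability

Homology has rational coefficients throughout. For a compact subset $X$ of a Hilbert space, let $X^r=\{y:d(y,X)<r\}$. The Čech diagrams of $X$ are the diagrams of this filtration, and $\mathcal P_j(f)$ denotes the $j$-dimensional diagram of $X_f$. They depend only on distances, because the smallest ball containing $x_0,\dots,x_k$ has squared radius

$$\max_\theta\ \tfrac12\sum_{i,l}\theta_i\theta_l|x_i-x_l|^2, \tag{2}$$

where $\theta$ ranges over probability vectors. The Vietoris–Rips complex at scale $r$ consists of the finite subsets of diameter less than $2r$.

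We write a point of a diagram as $(u,v)$, with birth $u$ and death $v$. We use the following facts, valid for both filtrations [7, 8].

- Each diagram has finitely many points with $v-u$ above any positive threshold. All diagrams below are assumed to have this property.
- The bottleneck distance $d_B$ is at most the Hausdorff distance $d_H$.
- If $r<r'$ and no $j$-dimensional point has $u\le r$ and $v\ge r'$, then the map on $H_j$ from scale $r$ to scale $r'$ is zero.

## 3 Assumptions and Statistical Models

▶ **Definition 1.** *Let $\mathcal Q_d$ be the set of signals $F(\omega_1t,\dots,\omega_dt)$ with $\omega\in\mathbb R^d$ and $F$ continuous on the torus $\mathbb T^d$. Put $\delta_d(f)=\inf_{p\in\mathcal Q_d}\|f-p\|$.*

Thus $\mathcal Q_0$ consists of the constants, and $\mathcal Q_1$ of the continuous periodic signals of all periods and waveforms. For almost periodic $f$, Parseval's identity gives

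$$\delta_d(f)^2=\inf\Big\{\sum_{j\notin S}a_j^2:\ \operatorname{rank}S\le d\Big\}. \tag{3}$$

Section 4 concerns almost periodic signals. In Section 5 we allow a larger class.

▶ **Assumption 1.** *$f=g+h$, where $g$ is almost periodic and $h$ is weakly mixing. The latter means that $R_h(t)=\lim_{L\to\infty} L^{-1}\int_0^Lh(s)h(s+t)\,ds$ exists for every $t$, and $L^{-1}\int_0^LR_h^2\to0$. We put $\gamma=\|h\|^2$.*

For example, $h$ may be zero, the linear chirp $\cos t^2$, or a typical path of a centered, square-integrable, mixing stationary process.

▶ **Assumption 2.** *Let $x_1,\dots,x_n$ be independent, with the $G$-invariant probability law $\nu$ on $X_g$. Put $\tilde y_i=(x_i,\sqrt\gamma\,e_i)\in\ell^2\oplus\mathbb R^n$, where the $e_i$ are orthonormal. We observe points $y_i$ which, after an isometric embedding, satisfy $|y_i-\tilde y_i|\le\epsilon$ for a known $\epsilon\ge0$.*

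This is the limit of the experiment in [14]. Take windows of length $L$, with the normalized $L^2$ norm, at independent uniform times in $[0,T_{\max}]$. Let $L\to\infty$ and then $T_{\max}\to\infty$. The part $h$ is uncorrelated with $g$ by van der Corput's inequality, and the times equidistribute in $G$. So the squared distances between distinct windows converge jointly in law to $|x_i-x_l|^2+2\gamma$. The tolerance $\epsilon$ accounts for finite windows and records.

## 4 From Persistence Diagrams to Periodicity

### 4.1 The Staircase Bound

Start at scale zero. Among the bars of dimension $d+1$ already born, follow the one that dies last. From there do the same in dimension $d+3$, and continue. The next definition includes an allowance $c$ for error in the diagrams.

▶ **Definition 2.** *For a family of diagrams $\mathcal D=(\mathcal D_j)$ and $c\ge0$, the staircase $s_i=s_i^d(\mathcal D,c)$ is defined by $s_0=0$ and*

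$$s_{i+1}=\sup\Big(\{s_i+2c\}\cup\{v+c:\ (u,v)\in\mathcal D_{d+1+2i},\ u\le s_i+c\}\Big).$$

▶ **Theorem 3.** *Let $f$ be almost periodic, let $d\ge0$, and suppose that $d_B(\mathcal D_j,\mathcal P_j(f))\le c$ for all $j$. For every set $J$ of $N\ge d$ lines,*

$$\delta_d(f_J)\le s^d_{N-d}(\mathcal D,c).$$

*In particular,*

$$\delta_d(f)\le\lim_{i\to\infty}s_i^d(\mathcal P(f),0)\le\sum_{i\ge0}\ell_{d+1+2i}(f).$$

*The same statements hold for Vietoris–Rips diagrams, with the upper bounds multiplied by $\sqrt2$.*

The case $N=d+1$ gives a single long bar from $d+1$ independent lines, a bound of the kind found in [11, 15]. In general the theorem also detects energy that is spread over many weak lines.

There is a bound in the other direction. Suppose that $\|f-p\|\le\delta$, where $p\in\mathcal Q_d$ has no bars of dimension above $d$ born before $r_*$. Stability then gives $s_i^d(\mathcal P(f),0)\le2i\delta$ whenever $2i\delta<r_*$.

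For finitely many lines, an explicit finite window is enough.

▶ **Corollary 4.** *Let $f$ be a trigonometric polynomial with $N\ge d$ lines. Suppose that the $2N$ numbers $\pm\lambda_j\tau/2\pi$ are $\Delta$-separated modulo $1$, with $(m+1)\Delta\ge1$. If $\mathcal D$ is the family of Čech diagrams of $(m+1)^{-1/2}SW_{m,\tau}f(\mathbb R)$, then*

$$\delta_d(f)\le s^d_{N-d}\Big(\mathcal D,\frac{|a|}{(m+1)\Delta}\Big).$$

Rational dependence is a fragile property, since commensurate frequencies may have an enormous common period. The next result shows that the diagrams certify relations with bounded coefficients.

▶ **Corollary 5.** *For all $N\ge d$ and $\eta>0$ there is a number $A(N,\eta)$ with the following property. Let $f$ have $N$ lines, and let $d_B(\mathcal D_j,\mathcal P_j(f))\le c$ for all $j$. Then there is a set $S$ of lines with*

$$\|f-f_S\|\le s^d_{N-d}(\mathcal D,c+\eta|a|),$$

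*whose frequencies are integer combinations of $d$ real numbers, with coefficients at most $A(N,\eta)$ in absolute value.*

### 4.2 Exact Recovery of the Distance

If $f$ has finitely many lines, its Čech diagrams are finite. Let $n_j(r)$ be the number of births at $r$ in dimension $j$, plus the number of deaths at $r$ in dimension $j-1$. Put

$$E_r(z)=\sum_j n_j(r)z^j .$$

▶ **Theorem 6.** *Fix distinct frequencies $\lambda_1,\dots,\lambda_N>0$. For all amplitudes $a\in(0,\infty)^N$ outside a semialgebraic set of dimension less than $N$, and all $d\ge0$,*

$$\delta_d(f)=\min\{r\ge0:\ (1+z)^{d+1}\text{ does not divide }E_r(z)\}.$$

For $d=1$, the distance to the periodic signals is therefore the first scale at which $\sum_j(-1)^jj\,n_j(r)\ne0$. The formula does not involve the frequencies.

## 5 Periodicity Detection

We combine the subsampling radius of [10, 14] with the staircase. Write $Y=\{y_1,\dots,y_n\}$ and $Y_I=\{y_i:i\in I\}$.

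---

**Algorithm 1** Upper confidence bound for $\delta_d(f)$

**Input:** $Y$, a subsample size $1\le b<n$, $\alpha\in(0,1)$, $\epsilon$, $d$.

1. Find the least $q$ such that $d_H(Y_I,Y)\le q$ for at least a fraction $1-\alpha$ of the sets $I$ of size $b$. Put $c=2q+5\epsilon$.
2. Compute the Čech diagrams $\hat{\mathcal P}$ of $Y$.
3. For each $N$, find the least $\rho_N$ such that $Y$ lies within $\rho_N$ of an affine subspace of dimension at most $2N$.

**Output:** $\hat\Delta_d=\min_{N\ge d}\{s^d_{N-d}(\hat{\mathcal P},c)+\rho_N+2c\}$.

---

▶ **Theorem 7.** *Under Assumptions 1 and 2, with probability at least*

$$1-\frac{1}{1-\alpha}\exp\Big(-\frac{n-b}{b+1}\Big),$$

*we have $d_B(\hat{\mathcal P}_j,\mathcal P_j(g))\le c$ for every $j$, and $\delta_d(f)\le\hat\Delta_d$ for every $d$.*

For periodic signals, the first conclusion strengthens Theorem 13 of [14]. It removes the smoothness and level-set assumptions, and it replaces the error $\alpha+O((b/n)^{1/4})$ by one that is exponentially small in $n/b$.

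▶ **Theorem 8.** *Let $f(t)=F(\omega_1t,\dots,\omega_dt)$ with $F\in C^{1,1}(\mathbb T^d)$. Under Assumption 2, if $b\to\infty$, $n/b\to\infty$ and $\epsilon\to0$, then $\hat\Delta_d\to0$ in probability.*

Now fix a tolerance $\delta>0$, and reject the hypothesis $\delta_1(f)\ge\delta$ when $\hat\Delta_1<\delta$. Theorem 7 controls the type I error uniformly over all signals satisfying Assumption 1. By Theorem 8, the power tends to one at every $C^{1,1}$ periodic signal, whatever its period.

## 6 Sharpness

▶ **Proposition 9.** *Let $f_N$ have $N$ lines of amplitude $N^{-1/2}$, with $1,\lambda_1,\dots,\lambda_N$ rationally independent.*

1. *For $d\le N$ and $0\le i\le N-d$, we have $s_i^d(\mathcal P(f_N),0)=\sqrt{i/N}$ and $\delta_d(f_N)=\sqrt{(N-d)/N}$.*
2. *Let $p(t)=\sqrt2\cos t$. Then $\delta_1(p+f_N)=1$, while $d_B(\mathcal P_j(p+f_N),\mathcal P_j(p))\le\frac1{2\sqrt N}$ for every $j$.*

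By the first part, the Čech staircase bound is attained for every $d$, and none of its $N-d$ steps can be omitted. By the second part, no rule that accepts a whole bottleneck neighborhood of the diagrams of a sinusoid can certify periodicity. The evidence lies in the way short bars join across dimensions.

## 7 Concluding Remarks

For almost periodic signals and long windows, the persistence diagrams bound the distance to periodicity. For generic finite sums of sinusoids they determine it. This replaces the separation assumption in topological periodicity testing by a theorem.

The test has two limitations. It needs rational persistence in high dimensions, which is expensive to compute. It also takes the tolerance $\epsilon$ as given. Some such input is necessary, because a finite record does not constrain the later behavior of a signal.

**Future Work:** We do not know whether Theorem 6 holds for all amplitudes. It would also be useful to have a version of Theorem 3 for a fixed finite record.

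## References

1. M. Adamaszek and H. Adams. The Vietoris–Rips complexes of a circle. *Pacific J. Math.*, 290:1–40, 2017.
2. H. Adams, E. Lagoda, M. Moy, N. Sadovek, and A. De Saha. Persistent equivariant cohomology. arXiv:2408.17331, 2024.
3. C. Allday and V. Puppe. *Cohomological Methods in Transformation Groups*. Cambridge University Press, 1993.
4. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
5. G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
6. V. M. Buchstaber and T. E. Panov. *Toric Topology*. American Mathematical Society, 2015.
7. F. Chazal, V. de Silva, M. Glisse, and S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.
8. F. Chazal, V. de Silva, and S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata*, 173:193–214, 2014.
9. E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 8:73–85, 1988.
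10. B. T. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan, and A. Singh. Confidence sets for persistence diagrams. *Ann. Statist.*, 42:2301–2339, 2014.
11. H. Gakhar and J. A. Perea. Sliding window persistence of quasiperiodic functions. arXiv:2103.04540, 2021.
12. S. Lim, F. Mémoli, and O. B. Okutan. Vietoris–Rips persistent homology, injective metric spaces, and the filling radius. *Algebr. Geom. Topol.*, 24:1019–1100, 2024.
13. H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc. (2)*, 8:73–82, 1974.
14. D. Park, J. An, T. Kim, and J. Kim. Subsampling confidence bound for persistent diagram via time-delay embedding. arXiv:2512.06324, 2025. Later retitled *Topological Periodicity Test (TopPT) via Confidence Bound of Time-Delay Embeddings*. Theorem numbers refer to the earlier version.
15. J. A. Perea and J. Harer. Sliding windows and persistence: An application of topological methods to signal analysis. *Found. Comput. Math.*, 15:799–838, 2015.
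16. M. Shiota. *Geometry of Subanalytic and Semialgebraic Sets*. Birkhäuser, 1997.

## A Proofs for Section 4.1

We use one fact about coordinate arrangements [6, Section 4.7]. For a nonempty family $\mathcal B$ of subsets of a finite set $J$, the inclusion

$$\bigcup_{B\in\mathcal B}(S^1)^B\times(D^2)^{J\setminus B}\ \subset\ \bigcup_{B\in\mathcal B}(\mathbb C^*)^B\times\mathbb C^{J\setminus B} \tag{4}$$

is a homotopy equivalence.

### A.1 A Filtered Borsuk–Ulam Lemma

▶ **Lemma 10.** *Suppose that $G$ comes from a signal with finitely many lines. Let $k=d+1$, let $J$ be a set of $N\ge k$ lines, and let $U\subset\mathbb C^J$ be the set of vectors whose support has rank at least $k$. Let*

$$K_0\to K_1\to\dots\to K_{N-d}\to U$$

*be equivariant maps of nonempty $G$-spaces. Then $H_{k+2i}(K_i)\to H_{k+2i}(K_{i+1})$ is nonzero for some $0\le i<N-d$.*

**Proof.** Let $\mathcal B$ be the family of $k$-element subsets of $J$ with independent frequencies. Then $U$ is the union of the open sets $U_B=\{y:y_j\ne0\text{ for }j\in B\}$ over $B\in\mathcal B$. The left side of (4) has dimension $2N-k$, so

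$$H_l(U)=0\qquad\text{for }l>2N-k. \tag{5}$$

Choose a homomorphism $T=\mathbb T^k\to G$ such that, for every $B\in\mathcal B$, the coordinate characters in $B$ remain independent on $T$. This is possible because the integer matrix of the homomorphism only has to avoid the zeros of finitely many nonzero polynomials.

Fix $\sigma\ge|\mathcal B|$ and let $T$ act freely on $\mathcal E=(S^{2\sigma+1})^k$, one circle on each factor. The quotient $P=(\mathbb{CP}^\sigma)^k$ is simply connected, has dimension $p_0=2\sigma k$, and has homology only in even degrees. For a $T$-space $K$, put $K_{\mathcal E}=(K\times\mathcal E)/T$. This is a bundle over $P$ with fiber $K$.

Fix a point $y\in K_0$. The map $e\mapsto[y,e]$ sends the fundamental class of $\mathcal E$ to a class $\beta_0\in H_{p_0+k}((K_0)_{\mathcal E})$. Let $\beta_i$ and $\beta_U$ be its images for $K_i$ and $U$.

*Step 1: $\beta_U\ne0$.* Consider the Borel construction $U_{hT}=(U\times ET)/T$, and let $\xi_1,\dots,\xi_k\in H^2(U_{hT})$ be the pullbacks of the standard generators of $H^2(BT)$.

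Over $(U_B)_{hT}$, the line bundle of each coordinate character in $B$ has a nowhere vanishing section, namely the coordinate itself. The first Chern classes of these characters span $H^2(BT;\mathbb Q)$. So each $\xi_l$ vanishes on every member of an open cover with $|\mathcal B|$ members, and hence $\xi_l^{|\mathcal B|}=0$.

The $l$-th factor of $\mathcal E$ gives an $S^{2\sigma+1}$-bundle over $U_{hT}$ with Euler class $\pm\xi_l^{\sigma+1}=0$. By the Gysin sequence, its total space has a cohomology class restricting to a generator on the fiber. The product of the pullbacks of these $k$ classes restricts to a top class on the fiber of

$$\mathcal E\to(U\times\mathcal E\times ET)/T\to U_{hT}.$$

So the fundamental class of this fiber is nonzero in the total space. Since $T$ acts freely on $U\times\mathcal E$, forgetting $ET$ is a homotopy equivalence from the total space to $U_{\mathcal E}$. It carries the class of the fiber over the image of $y$ to $\beta_U$. Thus $\beta_U\neq0$.

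*Step 2: if all the maps in the statement vanish, then $\beta_U=0$.* Let $\mathcal F_p$ be the Serre filtration of $H_{p_0+k}(K_{\mathcal E})$. The quotient $\mathcal F_p/\mathcal F_{p-1}$ is a subquotient of

$$H_p(P)\otimes H_{p_0+k-p}(K),$$

naturally in $K$. In particular, it vanishes for odd $p$.

We claim that $\beta_i\in\mathcal F_{p_0-2i}$. This holds for $i=0$, since $\dim P=p_0$. Suppose it holds for some $i<N-d$. The map $K_i\to K_{i+1}$ is zero on $H_{k+2i}$, so it is zero on $\mathcal F_{p_0-2i}/\mathcal F_{p_0-2i-1}$. Therefore

$$\beta_{i+1}\in\mathcal F_{p_0-2i-1}=\mathcal F_{p_0-2i-2},$$

which proves the claim.

It follows that $\beta_U\in\mathcal F_{p_0-2(N-d)}$. The graded pieces of this subspace involve $H_l(U)$ only for $l\ge k+2(N-d)=2N-k+2$. They vanish by (5). So $\beta_U=0$, contradicting Step 1. ◀

### A.2 Proof of Theorem 3

We may assume $\delta_d(f_J)>0$, so that $N>d$. Fix $c'>c$, and choose a finite set $J'\supset J$ with $\|f-f_{J'}\|<c'-c$. Put $X=X_{f_{J'}}\subset\mathbb C^{J'}$. Since $d_H(X,X_f)\le\|f-f_{J'}\|$, for all small $\eta>0$ the diagrams of $X$ can be matched with $\mathcal D$ at cost at most $c'-\eta$.

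Write $s_i=s_i^d(\mathcal D,c')$ and $r_i=s_i+\eta$. Consider a $(d+1+2i)$-dimensional point $(u,v)$ of $X$ with $u\le r_i$.

- If it is matched to $(u',v')$, then $u'\le s_i+c'$. Hence $v\le v'+c'-\eta<r_{i+1}$.
- If it is unmatched, then $v\le u+2(c'-\eta)<r_{i+1}$.

So $H_{d+1+2i}(X^{r_i})\to H_{d+1+2i}(X^{r_{i+1}})$ is zero for every $i$.

Suppose that the coordinates in $J$ of a point $y$ have support $S$ of rank at most $d$. By (3),

$$d(y,X)^2\ge\sum_{j\in J\setminus S}a_j^2\ge\delta_d(f_J)^2.$$

Thus, for $r\le\delta_d(f_J)$, coordinate projection is an equivariant map $X^r\to U$. Applying Lemma 10 with $K_i=X^{r_i}$ gives $\delta_d(f_J)<r_{N-d}$.

Now let $\eta\downarrow0$ and $c'\downarrow c$. We have $s_i^d(\mathcal D,c')\downarrow s_i^d(\mathcal D,c)$ by induction on $i$, because only finitely many points of each diagram have persistence above a given threshold. This proves the first inequality.

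For the second statement, take $c=0$ and let $J$ exhaust the lines. Then $\delta_d(f_J)\to\delta_d(f)$, and $s_{i+1}-s_i\le\ell_{d+1+2i}(f)$.

For Vietoris–Rips diagrams we use the neighborhood model of [12]. Embed $X$ in the Banach space $C(X)$ by $\kappa(x)=|x-\cdot|$, and let $V_r$ be the union of the open balls of radius $r$ about $\kappa(X)$. Finitely many of these balls meet exactly when their centers are pairwise less than $2r$ apart. Indeed, in that case the average of the pointwise maximum and minimum of the centers is a common point. By the nerve theorem, $(V_r)$ has the Vietoris–Rips diagrams of $X$.

The group $G$ acts continuously on $V_r$. Send $\psi\in V_r$ to the barycenter of the probability measure on $X$ whose density, with respect to the invariant measure, is proportional to $(r-\|\psi-\kappa(x)\|_\infty)_+$. This map is continuous and equivariant. The measure is carried by points that are pairwise less than $2r$ apart, so its variance is less than $2r^2$. We obtain an equivariant map $V_r\to X^{\sqrt2r}$. The preceding argument with $K_i=V_{r_i}$ gives $\delta_d(f_J)<\sqrt2\,r_{N-d}$. ◀

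### A.3 Proofs of Corollaries 4 and 5

**Proof of Corollary 4.** Put $\eta=1/((m+1)\Delta)$. For real numbers $t_j$ that are $\Delta$-separated modulo $1$, the inequality of [13] gives

$$\bigg|\frac1{m+1}\sum_{l=0}^m\Big|\sum_jc_je^{2\pi i lt_j}\Big|^2-\sum_j|c_j|^2\bigg|\le\eta\sum_j|c_j|^2 .$$

Apply this to the difference of two windows. Their squared normalized distance agrees with $|x(s)-x(t)|^2$ up to relative error $\eta$. By (2), the same holds for squared enclosing radii. In $X_f$ these radii are at most $|a|$, so the two filtrations are $\eta|a|$-interleaved. Theorem 3 finishes the proof. ◀

**Proof of Corollary 5.** Give $\mathbb T^N\subset\mathbb C^N$ the maximum metric. We first show that there is a finite family of subtori such that every subtorus $G$ is contained and $\eta$-dense in one of them.

Suppose that $G\subset G'$ is not $\eta$-dense in the torus $G'$. Fix a real trigonometric polynomial on $G'$, depending only on $G'$ and $\eta$, which has mean $1$ and is at most $1/2$ outside the $\eta$-ball about the identity. Some translate of it has average at most $1/2$ over $G$. Hence one of its finitely many nontrivial characters is trivial on $G$. Replace $G'$ by the identity component of the kernel of that character. Starting from $\mathbb T^N$, this process has finitely many choices at each step and at most $N$ steps. This gives the family.

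Let $G'$ be the member associated with $f$. Choose $\lambda'$ in its Lie algebra, generating a dense subgroup, and close enough to $\lambda$ to have distinct positive entries. The signal $f'$ with amplitudes $a$ and frequencies $\lambda'$ satisfies $d_H(X_f,X_{f'})\le\eta|a|$.

Theorem 3 and (3), applied to $f'$, give a set $S$ satisfying the required inequality for which the projection of $G'$ to $\mathbb T^S$ has dimension at most $d$. The vector $(\lambda_j)_{j\in S}$ lies in the Lie algebra of this projection. Only finitely many rational subspaces arise in this way. Fixing an integer basis for each gives $A(N,\eta)$. ◀

## B Proofs for Section 4.2

Write $X=Ga\subset\mathbb C^N$ and $\phi=d(\cdot,X)$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. A point $y\notin X$ is *critical* if it lies in the convex hull of its nearest points in $X$.

▶ **Lemma 11.** *For all $a$ outside a semialgebraic set of dimension less than $N$, any two critical points with the same value of $\phi$ have the same support.*

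**Proof.** By Carathéodory's theorem, a critical point can be written as $y=\sum_{i=0}^{2N}\theta_ig_ia$, where $\theta$ is a probability vector and each $g_ia$ is a nearest point to $y$. Put $\mu=\sum_i\theta_ig_i\in\mathbb C^N$, so that $y_j=\mu_ja_j$.

Consider a $C^1$ path of such data $(a,\theta,(g_i))$, and put $r=\phi(y)$. For each $i$,

$$\tfrac12(r^2)^{\boldsymbol\cdot}=\langle y-g_ia,\ \dot y-\dot g_ia-g_i\dot a\rangle .$$

The term containing $\dot g_i$ vanishes, because $g_i$ minimizes $|y-ga|$ over $g\in G$. Averaging with the weights $\theta_i$ removes the term containing $\dot y$. Hence

$$\tfrac12(r^2)^{\boldsymbol\cdot}=\sum_j a_j\dot a_j(1-|\mu_j|^2). \tag{6}$$

The tuples that describe an amplitude vector $a$ and two critical points with equal values form a semialgebraic set. Partition it into finitely many smooth semialgebraic manifolds. Exclude the critical values of the projections of these manifolds to $a$. By the semialgebraic Sard theorem [4], the excluded set has dimension less than $N$.

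At any remaining $a$, every velocity $\dot a$ lifts to a path in the manifold containing a given tuple. The two values stay equal along this path. So (6) gives $|\mu_j|=|\mu_j'|$ for every $j$. ◀

**Proof of Theorem 6.** Let $a$ be as in Lemma 11, and put $D=\dim G$. The function $\phi$ is proper and semialgebraic, so it can be triangulated on compact sublevel sets [16]. Consequently the diagrams are finite, and the exact sequence of a pair gives

$$n_j(r)=\dim H_j(\{\phi\le r\},\{\phi<r\}).$$

In particular, $E_0=(1+z)^D$. This proves the theorem for $d\ge D$, when $\delta_d(f)=0$. From now on let $d<D$ and $r>0$. Put $Z=\{\phi\le r\}$, and let $C$ be the compact set of critical points at level $r$.

*Step 1: localization to $C$.* If $y\in\phi^{-1}(r)\setminus C$, there is a vector $\mathbf v$ with $\langle y-x,\mathbf v\rangle<0$ for all nearest points $x$. The same vector works in a ball about $y$. Cover $\phi^{-1}(r)\setminus C$ by countably many such balls, and add the corresponding vectors with bump functions and sufficiently small positive weights.

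The resulting vector field is bounded and Lipschitz. Its flow fixes $C$, never increases $\phi$, and moves $\phi^{-1}(r)\setminus C$ immediately below level $r$. So $\{\phi<r\}\subset Z\setminus C$ is a homotopy equivalence. Thus $E_r$ is the Poincaré polynomial of $(Z,Z\setminus C)$. It is zero if $C$ is empty.

*Step 2: factoring out a torus.* Otherwise let $S$ be the common support of the points of $C$, and let $k$ be its rank. Choose $B\subset S$ with $k$ independent frequencies. Choose a subtorus $T\subset G$ mapping onto $\mathbb T^B$ with finite kernel $\Gamma$. Put

$$W=\{y:y_j\ne0\text{ for }j\in B\},\qquad Z_0=\{y\in Z:y_j\in(0,\infty)\text{ for }j\in B\}.$$

Since $W$ is an open neighborhood of $C$, excision allows us to replace $Z$ by $Z\cap W$. Moreover, $Z\cap W=(T\times Z_0)/\Gamma$, and $\Gamma$ acts trivially on $H_*(T)$. Taking $\Gamma$-invariants in the Künneth formula gives

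$$E_r(z)=(1+z)^kQ(z), \tag{7}$$

where $Q$ is the Poincaré polynomial of the pair $(Z_0/\Gamma,(Z_0\setminus C)/\Gamma)$.

Suppose that $r<\delta_d(f)$. Since $r^2\ge\sum_{j\notin S}a_j^2$, formula (3) gives $k\ge d+1$. So $(1+z)^{d+1}$ divides $E_r$.

*Step 3: the level $r=\delta_d(f)$.* Let $S_*$ attain the minimum in (3). It has rank $d$ and contains every line whose frequency lies in its rational span. Let $G_*$ be the identity component of the kernel of $G\to\mathbb T^{S_*}$. The fixed space of $G_*$ is exactly $\mathbb C^{S_*}$.

Let $a_*$ be the projection of $a$ to this space. For $y\in\mathbb C^{S_*}$,

$$\phi(y)^2=r^2+d(y,Ga_*)^2.$$

The point $a_*$ is the average of the set $G_*a$, which consists of nearest points to $a_*$. So $a_*$ is critical at level $r$. Lemma 11 now gives $S=S_*$ and $k=d$, and

$$C=Ga_*=Z\cap\mathbb C^{S_*}.$$

The connected group $G_*$ acts on $Z_0/\Gamma$. Its fixed set is $(C\cap Z_0)/\Gamma$, which is finite and nonempty. For a torus action on a finite-dimensional space with finitely many orbit types and finite-dimensional rational cohomology, the space and its fixed set have the same Euler characteristic [5, Chapter III, Section 10]. Applying this to both semialgebraic spaces in the pair gives

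$$Q(-1)=|(C\cap Z_0)/\Gamma|>0 .$$

By (7), $(1+z)^{d+1}$ does not divide $E_r$. ◀

## C Proofs for Section 5

### C.1 Proof of Theorem 7

Write $X=X_g$ and $x_I=\{x_i:i\in I\}$. For $|I|=b$, put $t_I=d_H(x_I,\{x_1,\dots,x_n\})$. Call $I$ *bad* if $d_H(x_I,X)>2t_I$.

Fix $I$ and condition on $x_I$. Let $t=d_H(x_I,X)$, and assume $t>0$, since otherwise $I$ is not bad. Put

$$O=\{x\in X:d(x,x_I)\ge t/2\}.$$

By homogeneity, all open balls of radius $t/2$ in $X$ have the same measure. The set $O$ contains one such ball, centered at a point farthest from $x_I$. Its complement is covered by $b$ such balls. Hence $1-\nu(O)\le b\,\nu(O)$, that is, $\nu(O)\ge1/(b+1)$.

If $I$ is bad, none of the other $n-b$ points lies in $O$. This has probability at most $e^{-(n-b)/(b+1)}$. By Markov's inequality, with the probability stated in the theorem, the fraction of bad sets is less than $1-\alpha$. We work on this event.

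Some $I$ that is not bad satisfies $d_H(Y_I,Y)\le q$. The Hausdorff distance between the corresponding sets of points $\tilde y_i$ is $(t_I^2+2\gamma)^{1/2}$. Therefore $t_I^2+2\gamma\le(q+2\epsilon)^2$, and

$$d_H(Y,X)\le(4t_I^2+\gamma)^{1/2}+\epsilon\le c,\qquad \sqrt\gamma\le c .$$

Stability gives the first conclusion.

For the second, fix $N\ge d$. Let $J$ consist of the $N$ largest lines of $g$, or of all lines if there are fewer. The covariance operator of $\nu$ has the eigenvalues $a_j^2/2$, each occurring twice. So the mean squared distance from a $\nu$-distributed point to any affine subspace of dimension at most $2N$ is at least $\|g-g_J\|^2$. On the other hand, $X$ lies within $\rho_N+c$ of such a subspace. Hence $\|g-g_J\|\le\rho_N+c$.

By Theorem 3 and monotonicity of the staircase,

$$\delta_d(f)\le\delta_d(g_J)+\|g-g_J\|+\|h\|\le s^d_{N-d}(\hat{\mathcal P},c)+\rho_N+2c .$$

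This holds for all $N$ and $d$ on the same event. ◀

### C.2 Proof of Theorem 8

Restrict $F$ to the closure of $\mathbb R\omega$ in $\mathbb T^d$. Then $X_f$ is isometric to the set of translates of $F$ in $L^2$ of that subtorus. Since $F$ has two derivatives in $L^2$, translation is a $C^2$ map into $L^2$. So this orbit is a compact $C^2$ submanifold of dimension at most $d$.

By the tubular neighborhood theorem, there is $r_*>0$ such that $X_f^r$ deformation retracts onto $X_f$ for $r<r_*$. Thus, for $j>d$, the diagram $\mathcal P_j(f)$ has no point born before $r_*$.

Here $\gamma=0$, so $d_H(Y_I,Y)\le d_H(x_I,X_f)+2\epsilon$. For each $t>0$, the expected fraction of sets $I$ with $d_H(x_I,X_f)>t$ tends to zero as $b\to\infty$. By Markov's inequality, $c\to0$ in probability.

The event of Theorem 7 has probability tending to one. On that event, every point of $\hat{\mathcal P}_j$ with $j>d$ and $u<r_*-c$ satisfies $v-u\le2c$. So each step of the staircase is at most $4c$ while $s_i+2c<r_*$.

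Fix $N\ge d$, and let $J$ consist of the $N$ largest lines. We have $\rho_N\le\|f-f_J\|+\epsilon$. Whenever $4Nc<r_*$, it follows that

$$\hat\Delta_d\le(4N+2)c+\|f-f_J\|+\epsilon .$$

Pass to the limit with $N$ fixed, and then let $N\to\infty$. ◀

## D Proof for Section 6

**Proof of Proposition 9.** Consider any finite set $J$ of lines with independent frequencies. Then $G=\mathbb T^J$ and

$$d(y,X)^2=\sum_j(|y_j|-a_j)^2.$$

Let $\mathcal B_r$ consist of the sets $B\subset J$ with $\sum_{j\notin B}a_j^2<r^2$. Then $X^r$ is contained in the union of the sets $U_B=\{y:y_j\neq0\text{ for }j\in B\}$ over $B\in\mathcal B_r$.

For each such $B$, move the moduli of the coordinates linearly to $a_j$ for $j\in B$, and to $0$ for $j\notin B$. By convexity, this retracts both $X^r\cap U_B$ and $U_B$ onto the same torus. The family of sets $U_B$ is closed under intersection. By Mayer–Vietoris, the inclusion of $X^r$ in their union is a homology isomorphism.

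Using (4), the diagrams are therefore those of the filtered cellular chain complex $\bigotimes_j(\mathbb Q\oplus A_j)$, where the filtration is by squared radius. Here $A_j$ has a generator of degree one at level $0$, which is the boundary of a generator of degree two at level $a_j^2$. Levels add in tensor products.

The complex $A_j$ has a contracting homotopy that raises the level by $a_j^2$. So does every summand containing $A_j$ as a factor. Every bar of such a summand therefore satisfies

$$v^2-u^2\le a_j^2. \tag{8}$$

For the first part, (3) gives $\delta_d(f_N)^2=(N-d)/N$. By (8), $s_{i+1}^2\le s_i^2+1/N$. Theorem 3 gives $s_{N-d}^2\ge(N-d)/N$, so equality holds at each of these steps.

For the second part, (3) gives $\delta_1(p+f_N)=1$. The summands containing no factor $A_j$ from $f_N$ give exactly the diagrams of $p$. By (8), every other bar has length at most $N^{-1/2}$. Matching those bars to the diagonal costs at most $1/(2\sqrt N)$. ◀
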